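\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\widetilde X}
\newcommand{\M}{\mathcal{M}}

\title{\bf The value of incomplete centers in federated logistic regression:\\ minimax bounds and a one-shot estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medical centers collaborate to obtain enough patients per variable for a prediction model, but they often record different variables. We ask how much their patients are then worth. We consider a correctly specified logistic model with $d$ covariates and a coefficient vector of bounded norm. The covariate distribution is common to the centers, sub-Gaussian and non-degenerate, and otherwise unknown. There are $n_0\geq0$ complete records, and $n$ records that contain the outcome and at most a fraction $q\leq1/8$ of the covariates. For all $n,n_0,d$ and $q$ we give upper and lower bounds on the minimax mean squared error under the best allocation of covariates to centers. The two bounds are the same expression with different constants. Let $R=n/(d+n_0)$. The factor by which the incomplete records reduce the error tends to infinity if and only if $qd\to\infty$ and $\log R/\log(1/q)\to\infty$. If $R\to\infty$, $qd\geq\log R$ and $q=(\log R)^{-a}$, this factor is $R^{\min\{1,\,2/(1+a)\}+o(1)}$. So the exponent of the complete-data rate is lost when $q$ falls below about $1/\log R$. The lower bound holds even if the data sets are merged, and it applies to every imputation method. The upper bound is attained with one round of communication, by an estimator based on a rational approximation of the logistic function.
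\end{abstract}

\section{Introduction}
The reliability of a clinical prediction model depends on the number of patients per candidate predictor. A single hospital often has too few, and data from several hospitals can often not be merged. In Bayesian Federated Inference (BFI), every center analyses its own data once and a central server combines the results. Jonker, Pazira and Coolen \cite{JPC} showed that, for a fixed model and a fixed number of centers, this is asymptotically as accurate as an analysis of the merged data, also under several kinds of heterogeneity. Related methods are given in \cite{Jordan,Montagnani}. In these results a patient from another center is worth as much as a local one.

This conclusion presupposes that every center records every covariate. Jonker et al.\ name missing covariates as one of the challenges of multicenter inference, and they suggest imputing them with a regression model fitted in the other centers. That leaves open how much information the incomplete centers actually contain. The question is most pressing when the list of candidate predictors is long and every center measures a small part of it.

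In the literature, several approaches have been described. Multiple imputation is used in meta-analyses with systematically missing predictors \cite{Jolani} and in split questionnaire designs \cite{RG}. It requires a model for the covariates. Without such a model, efficient estimators were derived by Robins et al.\ \cite{RRZ} and, for general patterns, by Berrett \cite{Berrett}. In that theory the dimension is fixed and a non-vanishing fraction of the records is complete. Kundu et al.\ \cite{Kundu} combine reduced models from different studies by means of a reference sample in which all covariates are observed. For linear regression the problem is comparatively mild, because least squares needs only pairs of covariates \cite{LW}. If a random fraction $q$ of the covariates is recorded, a given pair is seen in a fraction of about $q^2$ of the patients.

In machine learning, a bound on the number of recorded covariates is known as limited attribute observation. Cesa-Bianchi et al.\ \cite{CSS} studied the squared loss. Bullins et al.\ \cite{BHK} showed that for some losses, among them the absolute and hinge losses, the attainable precision is limited whatever the sample size. Closest to our model is the work of Ray Choudhury et al.\ \cite{CVSP}. They consider logistic regression with entries missing completely at random, construct an estimator that does not model the covariate distribution, and study the statistical cost of the missingness. Under entrywise missingness every pattern has positive probability. Here the number of recorded covariates is bounded, the patterns are optimized, and a sample of complete records of any size may be added. We return to entrywise missingness in Subsection \ref{sec:mcar}.

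In this paper we bound the minimax error of logistic regression from above and below, for all sample sizes, all dimensions and all recorded fractions $q\leq1/8$. We assume a correct model with bounded coefficient norm and a common, non-degenerate, sub-Gaussian covariate distribution. The answer is a balance between two terms. Knowledge of the joint moments of at most $r$ covariates, among cases and controls, fixes the coefficients up to a squared error of roughly $r^{-2r}$. The use of moments of order $r$ inflates the variance by roughly $(qr)^{-r}$. Both statements hold up to factors exponential in $r$, and no design or estimator does better than the best balance between them. This yields a necessary and sufficient condition for uniform consistency, and the exact exponent of the rate on both sides of a transition at logarithmically small $q$.

The proofs use several known ideas. The logistic score is multiplied by a weight that removes its poles, as Huang and Wang \cite{HW} did for measurement error. Polynomial estimating functions are computed from shared moments, as in \cite{PASS}. An approximation argument is paired with a moment-matching lower bound, as in the estimation of non-smooth functionals \cite{CaiLow}. Here the approximation is rational, and the matching must hold for cases and controls simultaneously while the logistic model remains exactly true. We achieve this with the majority polynomial, a standard tool in the analysis of Boolean functions \cite{OD}.

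The paper is organized as follows. Section \ref{sec:frame} describes the framework. Section \ref{sec:value} contains the main theorem and its consequences. The estimator is explained in Section \ref{sec:est}, and a discussion follows in Section \ref{sec:disc}. Three appendices contain the proofs of the upper bound, the lower bound and the corollaries.

\section{The framework}
\label{sec:frame}
Every patient has a covariate vector $X\in\mathbb R^d$ and an outcome $Y\in\{0,1\}$. Patients are independent, and all centers sample from the same population. Write $\tX=(1,X_1,\ldots,X_d)^t$, with coordinates numbered $0,\ldots,d$. We assume that
\[
\Pr(Y=1\mid X)=\sigma(\theta^t\tX),\qquad \sigma(s)=\frac{e^s}{1+e^s}.
\]
Fix $B>0$ and $K\geq3$. The class $\mathcal P$ consists of all coefficient vectors and covariate distributions with
\begin{equation}
\label{eq:class}
\|\theta\|\leq B,\qquad \E\exp(v^tX)\leq2\exp(K\|v\|^2)\ \ \text{for all }v\in\mathbb R^d,\qquad \E\,\tX\tX^t\succeq K^{-1}I .
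\end{equation}
Norms of vectors are Euclidean. The covariates may be dependent, and discrete or continuous. Under (\ref{eq:class}), $\|\widehat\theta-\theta\|^2$ is within constant factors of the mean squared error of the predicted log odds of a new patient.

A lead center holds $n_0\geq0$ complete records $(X,Y)$ and acts as the central server. The other centers together hold $n\geq1$ incomplete records. For patient $i$ in these centers we observe $Y_i$ and the covariates in a set $S_i\subset\{1,\ldots,d\}$ with $|S_i|\leq k$. A \emph{design} is a rule for choosing these sets. In the usual multicenter study, $S_i$ is the fixed set of covariates recorded in the center of patient $i$. We also allow $S_i$ to be random, and to depend on the complete records and on the observed data of earlier patients. It may not depend on the data of patient $i$.

The quantity of interest is the minimax mean squared error
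\[
\M=\inf_{\text{design}}\ \inf_{\widehat\theta}\ \sup_{\mathcal P}\ \E\|\widehat\theta-\theta\|^2 ,
\]
where $\widehat\theta$ may be any function of the merged data. We use the notation
\[
q=\frac kd,\qquad \nu=\frac d{d+n_0},\qquad R=\frac n{d+n_0},\qquad \Gamma=\frac{\nu}{\M}.
\]
The lead center alone attains an error of order $\nu$. So $\Gamma$ is, up to a constant, the factor gained by the collaboration. If nothing were missing, it would be of order $1+R$. If there are no complete records, $R$ is the number of patients per variable and $\M=1/\Gamma$.

Throughout, $c,C,c',C'$ denote positive constants that depend only on $B$ and $K$. In the proofs their values may change from line to line.

\section{The value of incomplete centers}
\label{sec:value}

\subsection{The minimax error}
For $A>0$ define
\begin{equation}
\label{eq:phi}
\varphi_A=\min_{0\leq r\leq k}\Bigg\{\Big(\frac Ar\Big)^{2r}+\frac1R\,\max_{1\leq j\leq r}\Big(\frac A{qj}\Big)^{j}\Bigg\},
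\end{equation}
where $r$ and $j$ are integers and the expression in braces equals $1$ for $r=0$.

\begin{theorem}
\label{thm:main}
Let $B>0$ and $K\geq3$. There are constants $0<c<1<C$, depending only on $B$ and $K$, such that for all $n\geq1$, $n_0\geq0$ and $1\leq k\leq d/8$,
\[
c\,\nu\,\varphi_c\ \leq\ \M\ \leq\ C\,\nu\,\varphi_C .
\]
The lower bound remains true if all covariates are known to take values in $\{-1,1\}$. The upper bound is attained with a non-adaptive random design and at most one message from every center to the lead center.
\end{theorem}

The integer $r$ is the order of the covariate moments that are used. The first term in (\ref{eq:phi}) is the uncertainty that remains when these moments are known exactly. The second term is the cost of estimating them. The constants are raised to the powers $2r$ and $j$, so the theorem does not determine $\M$ up to a constant factor. It does determine the exponents and the threshold below.

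\subsection{Dependence on the recorded fraction}

\begin{corollary}
\label{cor:regimes}
Fix $B>0$ and $K\geq3$, and let $1\leq k\leq d/8$. Limits are taken along arbitrary sequences $(n,n_0,d,k)$.
\begin{enumerate}
\item $\Gamma\to\infty$ if and only if $k\to\infty$ and $\log R/\log(1/q)\to\infty$. For $n_0=0$ this is the necessary and sufficient condition for uniformly consistent estimation.
\item If $R\to\infty$, $k\geq\log R$ and $q=(\log R)^{-a+o(1)}$ for a fixed $a\geq0$, then
\[
\Gamma=R^{\,\min\{1,\ 2/(1+a)\}+o(1)} .
\]
\item If $k\geq\log R$ and $R\geq q^{-1/q}$, then $c'R\,e^{-C'/q}\leq\Gamma\leq C'R\,e^{-c'/q}$.
\item For every $n$ we have $\Gamma\leq(C'k)^{2k}$. For fixed $n_0,d,k$ and all sufficiently large $n$ we have $\Gamma\geq(c'k)^{2k}$.
\end{enumerate}
\end{corollary}

Part 3 describes large samples. The parametric rate holds, but $e^{\Theta(1/q)}$ incomplete records are needed to replace one complete record. Part 2 locates the point where the parametric exponent is lost. For instance, with $q=(\log R)^{-3}$ and no complete records, the mean squared error is $(d/n)^{1/2+o(1)}$ instead of $d/n$.

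Part 1 shows that seeing every pair of covariates often is not sufficient. Suppose that $q=R^{-1/4}$, that $k\geq2$ and that the sets are drawn uniformly at random. Every pair is then recorded in an expected number of patients of order $R^{1/2}(d+n_0)$. Nevertheless the gain stays bounded as $R\to\infty$, under this and every other design. Part 4 describes an unlimited number of incomplete records. Without complete records, a root mean squared error $k^{-k}e^{O(k)}$ remains.

\subsection{Covariates that are missing entry by entry}
\label{sec:mcar}
The upper bound in Theorem \ref{thm:main} uses a planned design. If the dimension is not too small, the same bounds hold when entries are missing by chance.

\begin{corollary}
\label{cor:mcar}
Suppose that every covariate of each of the $n$ patients is recorded with probability $q\leq1/16$, independently of everything else, and that $qd\geq3\log(2n)$. Then the minimax mean squared error over $\mathcal P$ lies between $c\nu\varphi_c$ and $C\nu\varphi_C$, for constants depending only on $B$ and $K$. Here the minimum in (\ref{eq:phi}) is taken over all $r\geq0$.
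\end{corollary}

\section{A one-shot estimator}
\label{sec:est}
Fix an order $r$ with $1\leq r\leq k$. In this section we assume $n_0\leq n$. Otherwise the complete records alone attain the upper bound, see Appendix I.C.

\subsection{The estimating function}
Put $m=r-1$ and
\[
p(s)=\sum_{i=0}^mp_is^i,\qquad p_i=\binom mi\frac{(2m-i)!}{(2m)!}.
\]
Then $p_0=1$ and $0<p_i\leq1/i!$. The ratio $p(s)/p(-s)$ is the classical Pad\'e approximant of $e^s$, and repeated integration by parts gives
\begin{equation}
\label{eq:pade}
e^sp(-s)-p(s)=\frac{(-1)^ms^{2m+1}}{(2m)!}\int_0^1e^{su}u^m(1-u)^m\,du .
\end{equation}
We replace the residual $y-\sigma(s)$ in the logistic score by the polynomial
\[
\psi(y,s)=y\,p(-s)-(1-y)\,p(s)=\sum_{j=1}^rc_j(y)s^{j-1},\qquad |c_j(y)|\leq\frac1{(j-1)!}.
\]
It can be written as
\begin{equation}
\label{eq:split}
\psi(y,s)=g(s)\{y-\sigma(s)\}+\Delta(s),\qquad g(s)=p(s)+p(-s),\qquad \Delta(s)=\frac{e^sp(-s)-p(s)}{1+e^s}.
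\end{equation}
The weight satisfies $2\leq g(s)\leq2e^{|s|}$ on the whole real line. By (\ref{eq:pade}), the remainder satisfies $|\Delta(s)|\leq|s|^{2r-1}/(2r-2)!$. For $r=2$ we get $\psi=2y-1-s/2$, a rescaled least squares residual, and $\Delta(s)$ has leading term $-s^3/24$. For $r=3$ the leading term is $s^5/1440$.

For a candidate coefficient vector $\tau$, the estimating function $\tX\psi(Y,\tau^t\tX)$ is a polynomial of degree at most $r$ in the covariates. Each of its monomials can be estimated in any center that records the covariates occurring in it.

\subsection{The allocation of covariates to centers}
For every level $j=1,\ldots,r$, divide the covariates into modules of size $\lfloor k/j\rfloor$, of which the last may be smaller. The number of modules lies between $j$ and $3j/q$. For every set of $j$ modules there is one center of level $j$, which records exactly these modules. There are at most $(3e/q)^j$ centers of level $j$, whatever the dimension.

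Each patient is independently recruited at level $j$ with probability $2^{-j}/(1-2^{-r})$, in a uniformly chosen center of that level. For $i_1,\ldots,i_j\in\{0,\ldots,d\}$, let $\pi(i_1,\ldots,i_j)$ be the probability of recruitment in a center of level $j$ that records all these coordinates. Coordinate $0$ always counts as recorded. Then
\begin{equation}
\label{eq:pi}
\pi(i_1,\ldots,i_j)\geq\{q/(6e)\}^j .
\end{equation}
For a patient at level $j$, set the unrecorded covariates to zero and define $G(\tau)\in\mathbb R^{d+1}$ by
\[
G_i(\tau)=c_j(Y)\sum_{i_2,\ldots,i_j}\frac{\tau_{i_2}\cdots\tau_{i_j}\,\tX_i\tX_{i_2}\cdots\tX_{i_j}}{\pi(i,i_2,\ldots,i_j)} .
\]
Averaging over the recruitment gives $\E\{G(\tau)\mid X,Y\}=\tX\psi(Y,\tau^t\tX)$.

\subsection{Combining the local results}
Lemma \ref{lem:H} in Appendix I.A provides constants $0<\lambda<\Lambda$ that depend only on $B$ and $K$. Put $\gamma=\lambda/\Lambda$ and $\kappa=(1-\gamma/2)^{-1}$. Divide the incomplete records, in order of recruitment, into batches of sizes $\lceil\kappa\rceil,\ldots,\lceil\kappa^T\rceil$, with $T$ as large as possible. Remaining records are not used. Let $\overline G_t(\tau)$ be the average of $G(\tau)$ over batch $t$.

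A center of level $j$ sends the sums of all monomials of degree at most $j$ in its covariates, separately for each outcome and for each of the $T=O(\log n)$ batches. From these sums the server can compute $\overline G_t(\tau)$ for every $\tau$.

The complete records are used to estimate the remainder in (\ref{eq:split}). If $n_0\geq d$, divide them in the same way into $T_0\leq T$ batches. Otherwise put $T_0=0$. For $t>T-T_0$, let $\overline\Delta_t(\tau)$ be the average of $\tX\Delta(\tau^t\tX)$ over complete batch $t-T+T_0$. For $t\leq T-T_0$ put $\overline\Delta_t=0$. Starting from $\theta^{(0)}=0$, the server computes
\begin{equation}
\label{eq:iter}
\theta^{(t)}=\Pi\Big[\theta^{(t-1)}+\Lambda^{-1}\big\{\overline G_t(\theta^{(t-1)})-\overline\Delta_t(\theta^{(t-1)})\big\}\Big],\qquad t=1,\ldots,T,
\end{equation}
where $\Pi$ is the projection on the ball of radius $B$. The estimator is $\widehat\theta=\theta^{(T)}$.

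\begin{theorem}
\label{thm:upper}
For $1\leq r\leq k\leq d$ and $n_0\leq n$, this design and estimator satisfy
\[
\sup_{\mathcal P}\E\|\widehat\theta-\theta\|^2\leq C\Bigg\{\nu\Big(\frac Cr\Big)^{2r}+\frac dn\max_{1\leq j\leq r}\Big(\frac C{qj}\Big)^j\Bigg\}.
\]
\end{theorem}

The remainder $\Delta$ does not involve the outcome. So for Theorem \ref{thm:upper} the complete records may be a reference sample of covariates only, as in \cite{Kundu}. The sampling variance of that sample enters multiplied by $(C/r)^{2r}$.

\section{Discussion}
\label{sec:disc}
When all centers record all covariates, collaboration increases the sample size in the ordinary way. We have bounded the gain when every center other than the lead center records at most an eighth of them. For logistic regression with an unknown covariate distribution, the worst-case loss is not bounded by any fixed power of $1/q$. Up to the constants in (\ref{eq:phi}), all of this loss is due to the missing covariates: the lower bound allows merged data, and the upper bound needs one round of communication.

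Any imputation procedure followed by a regression analysis is an estimator in our sense, so the lower bound applies to it. A correct model for the covariates can give much higher precision. That precision then comes from the covariate model, and it cannot hold uniformly over $\mathcal P$. The unfavourable distributions in Appendix II are close to a simple one. Their probabilities are within a factor two of those of binary covariates that are independent given the outcome.

The results have limitations. The constants have not been optimized and no simulations were done, so the bounds are not yet a sample size formula for practice. The upper bound needs a common population, and either a planned design or entrywise random missingness. For a given collection of hospitals with different populations the error can be larger, while the lower bound remains valid. The messages can be long and some batches are small, so we make no claim about privacy. The lower bound is proved for $q\leq1/8$ only. Sharp constants, other link functions and survival models are not treated here.

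\section*{Appendix I: The upper bound}
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. By (\ref{eq:class}), for $v\in\mathbb R^{d+1}$ and $p\geq1$,
\begin{equation}
\label{eq:mom}
\E\exp(v^t\tX)\leq2\exp(\|v\|+K\|v\|^2),\qquad\text{and hence}\qquad \|v^t\tX\|_p\leq C\sqrt p\,\|v\| .
\end{equation}
In this appendix $\|\tau\|\leq B$.

\subsection*{Appendix I.A: The mean of the estimating function}

\begin{lemma}
\label{lem:H}
We have $\E G(\tau)=H(\tau)(\theta-\tau)+\E\{\tX\Delta(\tau^t\tX)\}$, where $H(\tau)$ is symmetric and $\lambda I\preceq H(\tau)\preceq\Lambda I$. The constants $0<\lambda<\Lambda$ depend only on $B$ and $K$. Moreover, with $\delta=(C/r)^r$,
\[
\big\|\E\{\tX\Delta(\tau^t\tX)\}\big\|\leq\delta,\qquad \E\big\|\tX\Delta(\tau^t\tX)\big\|^2\leq(d+1)\delta^2 .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:split}), the identity holds with
\[
H(\tau)=\E\Big[\tX\tX^t\,g(\tau^t\tX)\int_0^1\sigma'\big(\{\tau+u(\theta-\tau)\}^t\tX\big)\,du\Big].
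\]
We use only that $1\leq g(s)\leq2e^{|s|}$. The upper bound on $H$ follows from (\ref{eq:mom}) and the Cauchy--Schwarz inequality. For the lower bound, let $F$ be the event that $|\theta^t\tX|\leq s_0$ and $|\tau^t\tX|\leq s_0$. By (\ref{eq:mom}) we can choose $s_0$, depending only on $B$ and $K$, such that for every unit vector $v$
\[
\E\{(v^t\tX)^21_{F^c}\}\leq\|v^t\tX\|_4^2\Pr(F^c)^{1/2}\leq1/(2K).
\]
Then $v^tH(\tau)v\geq\sigma'(s_0)/(2K)$. Finally, H\"older's inequality gives, for every unit vector $v$,
\[
\|(v^t\tX)\Delta(\tau^t\tX)\|_2\leq\frac{\|v^t\tX\|_{4r}\,\|\tau^t\tX\|_{4r}^{2r-1}}{(2r-2)!}\leq\frac{(Cr)^r}{(2r-2)!}\leq\Big(\frac{C'}r\Big)^r .
\]
This implies both remaining bounds.
\end{proof}

\subsection*{Appendix I.B: The variance of the estimating function}

\begin{lemma}
\label{lem:V}
$\E\|G(\tau)\|^2\leq V$, where $V=d\max_{1\leq j\leq r}\{C/(qj)\}^j$ and $C\geq1$.
\end{lemma}

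\begin{proof}
Fix a level $j$ and a coordinate $i$, and regard coordinate $0$ as an additional module. Let $\tau_{[a]}$ be the part of $\tau$ in module $a$, and let $s_a$ be the contribution of that module to $\tau^t\tX$. For a multi-index $\mu$ with $\sum_a\mu_a=j-1$, write $s^\mu=\prod_as_a^{\mu_a}$ and $\mu!=\prod_a\mu_a!$. We first show that
\begin{equation}
\label{eq:mixed}
\E(\tX_i^2s^{2\mu})\leq C^j\mu!\prod_a\|\tau_{[a]}\|^{2\mu_a}.
\end{equation}
Only modules with $\mu_a>0$ matter, and we may assume $\tau_{[a]}\neq0$ for these. With $t_a=\sqrt{\mu_a}/\|\tau_{[a]}\|$,
\[
\prod_a\frac{(t_as_a)^{2\mu_a}}{(2\mu_a)!}\leq\prod_a\cosh(t_as_a).
\]
The modules are disjoint, so the right-hand side is an average of functions $\exp(v^t\tX)$ with $\|v\|^2=j-1$. By (\ref{eq:mom}) and Cauchy--Schwarz, $\E\{\tX_i^2\exp(v^t\tX)\}\leq C^j$. Since $(2\mu_a)!/\mu_a^{\mu_a}\leq4^{\mu_a}\mu_a!$, inequality (\ref{eq:mixed}) follows.

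The probability $\pi$ depends only on the modules involved. For a patient at level $j$ we can therefore write
\[
G_i(\tau)=c_j(Y)\sum_\mu\frac{(j-1)!}{\mu!}\,\tX_is^\mu\,\frac{I_{i,\mu}}{\pi_{i,\mu}} .
\]
Here $I_{i,\mu}$ indicates that the level is $j$ and that coordinate $i$ and all modules in the support of $\mu$ are recorded. It is independent of $(X,Y)$ and has mean $\pi_{i,\mu}$. At most $\binom{2j-1}{j}\leq4^j$ of the indicators are non-zero. By Cauchy--Schwarz, (\ref{eq:pi}), (\ref{eq:mixed}) and the multinomial theorem, the contribution of level $j$ to $\E G_i(\tau)^2$ is at most
\[
4^j\Big(\frac{6e}q\Big)^j\sum_\mu\frac{\E(\tX_i^2s^{2\mu})}{(\mu!)^2}\leq\Big(\frac Cq\Big)^j\frac{\|\tau\|^{2(j-1)}}{(j-1)!}\leq4^{-j}\Big(\frac{C'}{qj}\Big)^j .
\]
Summation over $j$ and over the $d+1$ coordinates completes the proof.
\end{proof}

\subsection*{Appendix I.C: The error of the estimator}

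\begin{proof}[Proof of Theorem \ref{thm:upper}]
By maximality of $T$ we have $\kappa^{-T}\leq C/n$. Likewise $\kappa^{-T_0}\leq C/n_0$ if $n_0\geq d$.

Condition on the batches before step $t$, and consider the vector in square brackets in (\ref{eq:iter}). By Lemma \ref{lem:H} and convexity of the square, the squared distance from its conditional mean to $\theta$ is at most
\[
\Big\{(1-\gamma)\|\theta^{(t-1)}-\theta\|+\frac\delta\Lambda1_{\{t\leq T-T_0\}}\Big\}^2\leq(1-\gamma)\|\theta^{(t-1)}-\theta\|^2+\frac{\delta^2}{\gamma\Lambda^2}1_{\{t\leq T-T_0\}} .
\]
By Lemmas \ref{lem:H} and \ref{lem:V}, the trace of its conditional covariance matrix is at most
\[
\Lambda^{-2}\big\{V\kappa^{-t}+(d+1)\delta^2\kappa^{T-T_0-t}1_{\{t>T-T_0\}}\big\}.
\]
If $n_0<d$, then $T_0=0$ and $\nu>1/2$. If $n_0\geq d$, both terms with $\delta^2$ are at most $Cd\delta^2\kappa^{T-T_0-t}$, and $d/n_0\leq2\nu$. In either case these terms are at most $C\nu\delta^2\kappa^{T-t}$. The projection does not increase the distance to $\theta$, so
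\[
\E\|\theta^{(t)}-\theta\|^2\leq(1-\gamma)\,\E\|\theta^{(t-1)}-\theta\|^2+C\kappa^{T-t}\big(V/n+\nu\delta^2\big).
\]
Because $(1-\gamma)\kappa<1$, iteration gives
\[
\E\|\widehat\theta-\theta\|^2\leq B^2\kappa^{-T}+C(V/n+\nu\delta^2)\leq C'(V/n+\nu\delta^2).\qedhere
\]
\end{proof}

To obtain the upper bound in Theorem \ref{thm:main}, we also need the term $r=0$. If $n_0<d$, the estimator $0$ has error at most $B^2\leq2B^2\nu$. If $n_0\geq d$, apply (\ref{eq:iter}) to the complete records only, with $G(\tau)=\tX\{Y-\sigma(\tau^t\tX)\}$ and $\overline\Delta_t=0$. The same proof applies with $g=1$, $\Delta=0$ and $V=Cd$, and gives an error of at most $C\nu$.

If $n_0>n$, then $\nu\leq d/n$, so this estimator also satisfies the bound of Theorem \ref{thm:upper} for every $r\geq1$. Since $d/n=\nu/R$, the best choice of $r$ gives $\M\leq C\nu\varphi_C$ in all cases.

\section*{Appendix II: The lower bound}
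Let $k\leq d/8$. Fix an integer $r$ such that either $1\leq r\leq\min(k,1/q)$ or $r=k+1$. We construct many logistic models on $\{-1,1\}^d$ that are hard to distinguish from one reference model.

\subsection*{Appendix II.A: Two lemmas on binary variables}

\begin{lemma}
\label{lem:contract}
Let $\xi_1,\ldots,\xi_m$ be independent and identically distributed two-valued variables. Let $f$ be a symmetric function of them that is orthogonal to every function of fewer than $j$ of them. Then $\|\E(f\mid\xi_S)\|_2^2\leq(|S|/m)^j\|f\|_2^2$ for every $S\subset\{1,\ldots,m\}$, and $\E(f\mid\xi_S)=0$ if $|S|<j$.
\end{lemma}

\begin{proof}
Expand $f$ in the orthonormal basis of products of the standardized variables. The coefficient of a product depends only on its number of factors $i$, and vanishes for $i<j$. Conditioning retains a fraction $\binom{|S|}i/\binom mi\leq(|S|/m)^i$ of the products with $i$ factors and removes the others.
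\end{proof}

\begin{lemma}
\label{lem:u}
Let $\xi$ be uniform on $\{-1,1\}^m$. Put $Z=m^{-1/2}\sum_l\xi_l$ and $w=e^{-\varepsilon Z/2}$, where $0<\varepsilon\leq1$. There is a function $u$ with $|u|\leq27^r\varepsilon$ such that $w\{1+u(Z)\}-1$ is orthogonal to every function of fewer than $r$ coordinates.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial in $\xi$ of degree at most $r-1$. Bonami's lemma \cite[Chapter 9]{OD} states that $\|f\|_4\leq3^{(r-1)/2}\|f\|_2$. H\"older's inequality gives $\|f\|_2\leq\|f\|_{1/2}^{1/7}\|f\|_4^{6/7}$, where $\|f\|_{1/2}=(\E|f|^{1/2})^2$. Together with Cauchy--Schwarz this yields
\[
\|f\|_2\leq27^{r-1}\|f\|_{1/2}\leq27^{r-1}\,\E(w^{-1})\,\E(w|f|).
\]
From $1\leq\E e^{sZ}\leq e^{s^2/2}$ we get $\E(w^{-1})\leq2$ and $\|1-w\|_2\leq\varepsilon$. Hence
\[
|\E\{(1-w)f\}|\leq27^r\varepsilon\,\E(w|f|).
\]
By the Hahn--Banach theorem in the $L^1$ space with weight $w$, there is a function $u$ on the cube with $|u|\leq27^r\varepsilon$ and $\E(wuf)=\E\{(1-w)f\}$ for all such $f$. Averaging $u$ over permutations of the coordinates preserves both properties and makes it a function of $Z$.
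\end{proof}

\subsection*{Appendix II.B: The reference model and the majority polynomial}
Put $D=2r-1$, so that $D\leq3k\leq d/2$. Choose $D$ disjoint blocks of covariates, each of size $m=\lfloor d/(2D)\rfloor\geq d/(4D)$. The set $J$ of remaining covariates has $|J|\geq d/2$. Let $W_a(x)$ be the sum of the covariates in block $a$, divided by $\sqrt m$. Put $B_0=\min(B,1)/2$ and $b=B_0/\sqrt D$. Define $\beta_0\in\mathbb R^d$ by $\beta_0^tx=b\sum_aW_a(x)$, so that $\|\beta_0\|=B_0$.

The reference model has joint probabilities
\[
f_0(y,x)\ \propto\ \exp\{(y-\tfrac12)\beta_0^tx\},\qquad y\in\{0,1\},\quad x\in\{-1,1\}^d .
\]
Both outcomes have probability $1/2$. Given the outcome, the covariates are independent and those in $J$ are uniform. In the rest of this appendix, $\E_0$ and $\|\cdot\|_2$ refer to the law of $X$ given $Y=0$ in this model.

Let $z=-\E_0\,\mathrm{sign}(W_a)$, with $\mathrm{sign}(0)=0$. In terms of a normalized sum $W$ of $m$ uniform signs,
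\[
1\geq z=\frac{\E\sinh(b|W|/2)}{\E\cosh(bW/2)}\geq\frac b2\,e^{-b^2/8}\,\E|W|\geq\frac b4 .
\]
Here we used $b\leq1/2$ and $\E|W|\geq(\E W^4)^{-1/2}\geq3^{-1/2}$. In particular $z^{-2}\leq Cr$. Define
\[
h_a=\frac12+\frac{\mathrm{sign}(W_a)}{2z},\qquad h=\sum_{U\subset\{1,\ldots,D\},\,|U|\geq r}\ \prod_{a\in U}h_a\prod_{a\notin U}(1-h_a).
\]
Every $h_a$ has mean $0$ among controls and mean $1$ among cases, and $h$ is the majority polynomial evaluated at $(h_1,\ldots,h_D)$. Since $h_a(-x)=1-h_a(x)$, $D=2r-1$ and $|h_a|+|1-h_a|\leq1/z$, we have
\begin{equation}
\label{eq:hsup}
h(-x)=1-h(x),\qquad |h|+|1-h|\leq z^{-D}\leq(Cr)^r .
\end{equation}
The next lemma shows that, after the unrecorded covariates are averaged out, $h$ is close to $0$ among controls when $qr$ is small. By symmetry it is then close to $1$ among cases.

\begin{lemma}
\label{lem:h}
We have $\E_0h=0$. Let $|S|\leq k$. If $r\leq1/q$, then $\|\E_0(h\mid X_S)\|_2^2\leq(Cqr)^r$. If $r=k+1$, then $\E_0(h\mid X_S)=0$.
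\end{lemma}

\begin{proof}
Expanding the products gives $h=\sum_{|U|\geq r}c_U\prod_{a\in U}h_a$ with $|c_U|\leq2^{|U|}$. The $h_a$ are independent with mean zero, so $\E_0h=0$.

Let $q_a$ be the fraction of block $a$ that lies in $S$. The variables $\E_0(h_a\mid X_S)$ are independent with mean zero. By Lemma \ref{lem:contract} with $j=1$, their variances are at most $q_a/(4z^2)$. Therefore
\[
\|\E_0(h\mid X_S)\|_2^2\leq\sum_{|U|\geq r}\prod_{a\in U}\frac{q_a}{z^2}.
\]
If $r=k+1$, every product contains a zero factor. In general $\sum_aq_a\leq k/m\leq8qr$. So if $qr\leq1$, the sum is at most
\[
\sum_{j=r}^{2r-1}\frac{(8qr)^j}{j!\,z^{2j}}\leq\sum_{j=r}^{2r-1}(Cqr)^j\leq(C'qr)^r .\qedhere
\]
\end{proof}

\subsection*{Appendix II.C: The alternative models}
Let $0<\varepsilon\leq(c/r)^r$, with $c$ small enough for what follows. For $\omega\in\{-1,1\}^J$ put
\[
Z=|J|^{-1/2}\sum_{l\in J}\omega_lx_l,\qquad w=e^{-\varepsilon Z/2}.
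\]
Take $u$ from Lemma \ref{lem:u}, applied to the variables $\omega_lX_l$, $l\in J$. Define
\[
Q=1+(1-h)\,u(Z)+h\,u(-Z),\qquad f_\omega(0,x)=f_0(0,x)\,w\,Q,\qquad f_\omega(1,x)=f_0(1,x)\,w^{-1}Q .
\]
By (\ref{eq:hsup}) we have $Q(-x)=Q(x)$, and hence $f_\omega(1,x)=f_\omega(0,-x)$. Also $|Q-1|\leq(Cr)^r\varepsilon\leq1/3$, so $f_\omega$ is positive. Among controls, the likelihood ratio is
\begin{equation}
\label{eq:lr}
wQ=1+\rho+h\zeta,\qquad \rho=w\{1+u(Z)\}-1,\qquad \zeta=w\{u(-Z)-u(Z)\}.
\end{equation}
Both $\|\rho\|_2$ and $\|\zeta\|_2$ are at most $3\cdot27^r\varepsilon$. Under $\E_0$, the variables $\rho$ and $h$ have mean zero, and $h$ is independent of $\zeta$. So $f_\omega$ is a probability distribution under which both outcomes have probability $1/2$.

\medskip\noindent{\bf The models belong to $\mathcal P$.}
The odds $f_\omega(1,x)/f_\omega(0,x)$ equal $\exp(\beta_0^tx+\varepsilon Z)=:\exp(\beta_\omega^tx)$. So the logistic model holds exactly, with intercept zero. For $c\leq B_0$ we have $\|\beta_\omega\|\leq\min(B,1)$.

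The law of $X$ is proportional to $\cosh(\beta_\omega^tx/2)Q(x)$. Without the factor $Q$, it would be the equal mixture of two product distributions with coordinate means $\pm\tanh(\beta_{\omega,l}/2)$. By Hoeffding's lemma this mixture satisfies
\[
\E e^{v^tX}\leq\cosh(\|v\|/2)\,e^{\|v\|^2/2}\leq e^{\|v\|^2}.
\]
It has mean zero, and within each component every coordinate has variance at least $3/4$. So it satisfies $\E\tX\tX^t\succeq\frac34I$. Since $2/3\leq Q\leq4/3$, the actual probabilities are within a factor two of those of the mixture. Hence (\ref{eq:class}) holds for $K\geq3$.

\medskip\noindent{\bf The information in one record.}
Consider a record with observed set $S$. By the symmetry between cases and controls and by (\ref{eq:lr}), the $\chi^2$-divergence of its law under $f_\omega$ from its law under $f_0$ equals
\[
\chi^2(S)=\|\E_0(\rho+h\zeta\mid X_S)\|_2^2\leq2\|\E_0(\rho\mid X_S)\|_2^2+2\|\E_0(h\mid X_S)\|_2^2\,\|\zeta\|_2^2 .
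\]
The inequality uses that $h$ and $\zeta$ depend on disjoint sets of independent covariates. Let $|S|\leq k$. By Lemmas \ref{lem:contract} and \ref{lem:u}, $\|\E_0(\rho\mid X_S)\|_2^2\leq(2q)^r\|\rho\|_2^2$, and this term vanishes if $r=k+1$. For the second term we use Lemma \ref{lem:h}, or (\ref{eq:hsup}) if the record is complete. We conclude that
\begin{equation}
\label{eq:chi}
\chi^2(S)\leq
\begin{cases}
\varepsilon^2(Cqr)^r&\text{if }|S|\leq k\text{ and }r\leq1/q,\\
0&\text{if }|S|\leq k\text{ and }r=k+1,\\
\varepsilon^2(Cr)^{2r}&\text{for a complete record.}
\end{cases}
\end{equation}

\subsection*{Appendix II.D: From information to estimation error}
Put $a_r=\nu(c/r)^{2r}$, and choose
\begin{equation}
\label{eq:eps}
\varepsilon^2=\min\Big\{a_r,\ \frac dn\Big(\frac c{qr}\Big)^r\Big\}\quad\text{if }r\leq\min(k,1/q),\qquad\qquad \varepsilon^2=a_r\quad\text{if }r=k+1 .
\end{equation}
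Let $\omega$ be uniformly distributed, and fix any design. The mutual information $I$ between $\omega$ and the data is at most the average Kullback--Leibler divergence of the law of the data under $f_\omega$ from that under $f_0$. For one record, this divergence is at most $\chi^2(S)$. The bounds (\ref{eq:chi}) are uniform in $S$, so by the chain rule they can be added over the records, also for an adaptive design. Since $n_0\nu\leq d$,
\[
I\leq d(cC)^r+d(cC)^{2r}\leq d/8
\]
if $c<1$ is small enough. This choice of $c$ does not depend on $r$.

Let $\bar\omega_l$ be the posterior mean of $\omega_l$. By Pinsker's inequality, the mutual information between $\omega_l$ and the data is at least $\E\bar\omega_l^2/2$. The $\omega_l$ are independent, so these informations sum to at most $I$. Hence $\sum_l\E\bar\omega_l^2\leq d/4\leq|J|/2$. The coefficient of covariate $l\in J$ is $\varepsilon\omega_l/\sqrt{|J|}$. So for every estimator, the mean squared error averaged over $\omega$ is at least
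\begin{equation}
\label{eq:bayes}
\frac{\varepsilon^2}{|J|}\sum_{l\in J}(1-\E\bar\omega_l^2)\geq\frac{\varepsilon^2}2 .
\end{equation}

It remains to combine these bounds over $r$. Put $v_0=0$, $v_{k+1}=\infty$, and
\[
v_r=\frac dn\max_{1\leq j\leq r}\Big(\frac c{qj}\Big)^j,\qquad 1\leq r\leq k .
\]
The maximum is attained at some $j\leq1/q$, because the terms with $j>1/q$ are smaller than the term with $j=1$. The sequence $a_r$ is decreasing. So (\ref{eq:eps}) and (\ref{eq:bayes}) give $\min(a_r,v_r)\leq2\M$ for all $1\leq r\leq k+1$.

Now let $r\in\{0,\ldots,k\}$ be the smallest index with $v_{r+1}\geq a_{r+1}$. Then $a_{r+1}\leq2\M$ and $v_r\leq2\M$. Moreover $\nu\{c/(2r)\}^{2r}\leq(e/c)^2a_{r+1}$, where the left-hand side is read as $\nu$ if $r=0$. Therefore
\[
\nu\,\varphi_{c/2}\leq2\{1+(e/c)^2\}\,\M .
\]
As $\varphi_A$ is non-decreasing in $A$, this proves the lower bound in Theorem \ref{thm:main}.

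\section*{Appendix III: Proofs of the corollaries}

\subsection*{Appendix III.A: Proof of Corollary \ref{cor:regimes}}
By Theorem \ref{thm:main}, $c\varphi_c\leq1/\Gamma\leq C\varphi_C$. We refer to the two summands in (\ref{eq:phi}) as the first and second term. The second term is non-decreasing in $r$. For $A=c$, the first term is decreasing in $r$.

\emph{Part 1.} Suppose that both conditions hold. Every fixed $r$ is eventually admissible, and its second term tends to zero. So $\limsup\varphi_C\leq(C/r)^{2r}$ for all $r$, and $\Gamma\to\infty$. If one of the conditions fails, there is an integer $r_0\geq1$ such that $k\leq r_0$ or $R\leq q^{-r_0}$ along a subsequence. For $r\leq r_0$, the first term of $\varphi_c$ is at least $(c/r_0)^{2r_0}$. For admissible $r>r_0$, the second term is at least $(c/r_0)^{r_0}$. So $\Gamma$ is bounded along the subsequence.

\emph{Part 2.} Let $a_*=\max(a-1,0)$, $x=1/(2+a_*)$ and $r_0=\lfloor x\log R/\log\log R\rfloor$. Eventually $1\leq r_0\leq k$. For fixed $A$ we have $(A/r_0)^{2r_0}=R^{-2x+o(1)}$. Since $(r_0/j)^j\leq e^{r_0}$,
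\[
\max\Big\{\frac Aq,\Big(\frac A{qr_0}\Big)^{r_0}\Big\}\leq\max_{1\leq j\leq r_0}\Big(\frac A{qj}\Big)^j\leq e^{r_0}\Big(1+\frac A{qr_0}\Big)^{r_0}.
\]
Both outer expressions equal $R^{xa_*+o(1)}$. As $xa_*-1=-2x$, both terms at $r=r_0$ equal $R^{-2x+o(1)}$. This bounds $\varphi_C$ from above. In $\varphi_c$, a smaller $r$ increases the first term and a larger $r$ does not decrease the second. Hence $\Gamma=R^{2x+o(1)}$, as claimed.

\emph{Part 3.} Take $r=\lfloor\log R\rfloor$. Then $(C/r)^{2r}\leq C'/R$, and $\{C/(qj)\}^j\leq e^{C/q}$ for every $j$. So $\varphi_C\leq C'e^{C/q}/R$. For the other direction put $j_0=\lfloor c/(eq)\rfloor$. If $j_0=0$, we use $\varphi_c\geq c/R$. If $j_0\geq1$, the second term is at least $e^{j_0}/R$ for $r\geq j_0$. For $r<j_0$, the first term is at least
\[
(c/j_0)^{2j_0}\geq(eq)^{2j_0}\geq e^{j_0}q^{1/q}\geq e^{j_0}/R .
\]
In all cases $\varphi_c\geq c\,e^{j_0}/R\geq(c/e)\,e^{c/(eq)}/R$.

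\emph{Part 4.} We always have $\varphi_c\geq(c/k)^{2k}$. With $r=k$, the second term of $\varphi_C$ tends to zero as $n\to\infty$, so eventually $\varphi_C\leq2(C/k)^{2k}$.

\subsection*{Appendix III.B: Proof of Corollary \ref{cor:mcar}}
Put $k_1=\lfloor qd\rfloor$ and $k_2=\lfloor2qd\rfloor$. Then $1\leq k_1\leq k_2\leq d/8$, both $k_1/d$ and $k_2/d$ lie in $[q/2,2q]$, and $k_1\geq\log R$.

By Chernoff's bound, all $n$ recorded sets have size at most $k_2$ with probability at least $1-ne^{-qd/3}\geq1/2$. The prior in Appendix II.D does not depend on the design. So on this event (\ref{eq:bayes}) applies conditionally on the sets, with $k=k_2$. This gives the lower bound, since extending the range of $r$ can only decrease (\ref{eq:phi}).

For the upper bound, consider a patient whose recorded set $S$ has size at least $k_1$. This event has probability $\pi_*\geq1/2$, because a binomial variable is at least the integer part of its mean with probability at least $1/2$. Independently draw a center from the design of Section \ref{sec:est} with $k=k_1$. Next draw a permutation of the covariates, uniformly among those that map the set of this center into $S$. By exchangeability of $S$, the permutation is uniform and independent of the center.

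Given the permutation, we have thus simulated the design of Section \ref{sec:est} with relabelled covariates. Use the resulting $G(\tau)/\pi_*$ for this patient, and use zero for patients with $|S|<k_1$. The mean is unchanged and the bound of Lemma \ref{lem:V} at most doubles. So Appendix I.C gives the upper bound with the minimum over $r\leq k_1$. Finally, $(C/k_1)^{2k_1}\leq C'e^{-k_1}\leq C'/R$. Allowing $r>k_1$ therefore lowers the minimum by at most a constant factor.

\end{document}
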